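# Rank-$r$ equivalence properties of tensor unfoldings with a sharp exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $d$th order tensor is known to be rank-1 once $\lceil\log_2 d\rceil$ suitable balanced unfoldings are rank-1, and this number is optimal. This paper extends both statements to every matrix rank $r$, over any field. Let $\kappa=\lfloor(3r-1)/2\rfloor$. It is first shown that if one unfolding of a tensor has rank greater than $r$, then so does at least a fraction $2^{-\kappa}$ of all unfoldings. This fraction is attained whenever $d\ge 2r$ and all dimensions are at least two. For $d\ge 8r^2$, there are $O(2^{\kappa}(r\log d+r^3))$ balanced unfoldings, independent of the tensor, whose ranks are at most $r$ only if the ranks of all unfoldings are. For such $d$ and dimensions at least two, every family with this property, balanced or not, has $\Omega(2^{\kappa}\log d)$ members. The least number of unfoldings is therefore $8^{r/2}\log d$ up to a factor polynomial in $r$. For $r=2$ the admissible families are characterized exactly. In particular, about $4.82\log_2 d$ prescribed unfoldings decide whether a complex tensor has border rank at most two.

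**Key words.** higher order tensor, balanced unfolding, equivalence property, border rank, generalized Wronskian, Pfaffian

**AMS subject classifications.** 15A69, 15A03, 14N07, 05D40

## 1. Introduction

Unfoldings make matrix rank available in multilinear problems. Up to transposition, a $d$th order tensor $\mathcal X$ has $2^{d-1}-1$ nontrivial unfoldings $X_{[\mu]}$, and each of them bounds the CP-rank from below. The best of these bounds is

$$\rho(\mathcal X):=\max_{\mu\subseteq\{1,\dots,d\}}\operatorname{rank}(X_{[\mu]}).\tag{1.1}$$

The condition $\rho(\mathcal X)\le r$ defines the flattening variety of [3]. The analogous maximum over balanced unfoldings is the $M^+$-rank of [7], which was introduced in connection with tensor completion. Since (1.1) involves exponentially many matrices, one would like to know how many are really needed.

For $r=1$ the answer was given by Yang, Feng, Huang, and Suykens [13], building on the symmetric case [6]; see also [1]. They proved that $\lceil\log_2d\rceil$ balanced unfoldings characterize rank-1 tensors [13, Corollary 3.5], and that fewer unfoldings never do [13, Theorem 3.7]. For $r=2$, Landsberg and Manivel [9] proved that $\rho(\mathcal X)\le2$ characterizes complex tensors of border rank at most two, and Raicu [10] obtained the ideal-theoretic version. Both of these theorems use all unfoldings.

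In this work, the two results of [13] are extended to arbitrary $r$. The answer is governed by

$$\kappa=\kappa(r):=\Big\lfloor\frac{3r-1}{2}\Big\rfloor=1,2,4,5,7,8,\dots\qquad(r=1,2,3,\dots).$$

Call a family of unfoldings *$r$-determining* if their having rank at most $r$ implies $\rho(\mathcal X)\le r$. The following is proved over any field.

1. If $\rho(\mathcal X)>r$, then at least a fraction $2^{-\kappa}$ of all unfoldings have rank greater than $r$ (Theorem 3.4).
2. There is an $r$-determining family with at most $\lceil 2^{\kappa}(2r\ln d+7r^3)\rceil$ members. If $d\ge8r^2$, twice this number of balanced unfoldings suffices (Theorem 3.5).
3. If $d\ge2r$ and all dimensions are at least two, then the fraction $2^{-\kappa}$ is attained, and every $r$-determining family has at least $\max\{1,2^{\kappa-5}\}\lceil\log_2(d-2r+2)\rceil$ members (Theorem 3.7).

For $r=1$, the lower bound is exactly that of [13]. For $r=2$, an exact description of the determining families reduces the number of unfoldings in the theorem of [9] to $O(\log d)$.

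The closest earlier result for general $r$ is due to Draisma and Kuttler [3, section 4]. They showed that the property $\rho(\mathcal X)>r$ survives contraction to a number of modes depending only on $r$. Together with the independent families of Kleitman and Spencer [8], this implies that $C(r)\log d$ unfoldings suffice for some $C(r)$. The logarithmic dependence on $d$ is thus implicit in those papers. With $2r$ modes, the number provided by Lemma 3.1 below, that route gives $C(r)=4^r$ up to polynomial factors. The contribution here is the true growth rate $8^{r/2}$, the exact fraction $2^{-\kappa}$, and the characterization for $r=2$; to our knowledge these are new. The proofs use the known technique of Wronskians indexed by sets closed under division [12, 4]. The exponent $\kappa$ comes from playing a Pfaffian estimate against the number of modes in such a Wronskian.

Section 2 fixes notation. Section 3 establishes the equivalence property and its optimality. Section 4 treats rank two and its consequence for tensor approximation, and section 5 lists the remaining questions.

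## 2. Notations and multilinear algebra

Throughout, $\mathbb F$ is a fixed field with algebraic closure $\overline{\mathbb F}$, $d\ge2$, $r\ge1$, and $[d]:=\{1,\dots,d\}$. A tensor of *format* $(N_1,\dots,N_d)$ is an element of $\mathbb F^{N_1\times\cdots\times N_d}$. The outer product is denoted by $\circ$, and $e_1,e_2,\dots$ are standard basis vectors.

**Unfoldings.** For $\mu\subseteq[d]$ with complement $\mu^C$, the matrix $X_{[\mu]}$ has the modes in $\mu$ as row modes and those in $\mu^C$ as column modes. It is a vector if $\mu$ or $\mu^C$ is empty, and it is *balanced* if $|\mu|=\lfloor d/2\rfloor$. Fractions of unfoldings refer to all $2^d$ sets $\mu$.

**Mode sets.** The set $\mu$ *splits* $S\subseteq[d]$ if $S$ meets both $\mu$ and $\mu^C$. For disjoint $A,B$, it *induces* $A|B$ if $\mu\cap(A\cup B)$ equals $A$ or $B$.

**Determining families.** A family $\mathsf F$ of subsets of $[d]$ is *$r$-determining* for a given format if, in that format,

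$$\{\mathcal X\mid\rho(\mathcal X)\le r\}=\bigcap_{\mu\in\mathsf F}\{\mathcal X\mid\operatorname{rank}(X_{[\mu]})\le r\}.\tag{2.1}$$

For $r=1$, the left-hand side consists of the tensors of CP-rank at most one.

**Derivatives.** Associate with $\mathcal X$ the multilinear form

$$f=\sum_{i_1,\dots,i_d}\mathcal X_{i_1\cdots i_d}\,x_{1,i_1}\cdots x_{d,i_d}.$$

For a monomial $\alpha$ in these variables, $\partial^\alpha$ is the corresponding product of partial derivatives. The *support* of $\alpha$ is the set of modes whose variables occur in $\alpha$. If $X_{[\nu]}$ has rank $R$, then $f$ is a sum of $R$ products of a polynomial in the modes $\nu$ and a polynomial in the modes $\nu^C$. Hence, for monomials $\alpha$ supported in $\nu$, monomials $\beta$ supported in $\nu^C$, and any point $\xi$ over $\overline{\mathbb F}$,

$$\operatorname{rank}\big(\partial^{\alpha\beta}f(\xi)\big)_{\alpha,\beta}\le\operatorname{rank}(X_{[\nu]}).\tag{2.2}$$

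## 3. The rank-$r$ equivalence property

### 3.1. Choosing the unfolding matrices

Put $L:=2r\ln d+7r^3$. The procedure below does not look at the tensor or its format, so one successful run serves all tensors of order $d$.

> **Algorithm 1.** Input $d$, $r$, and $\delta\in(0,1]$.
>
> *General version.* Draw $\lceil2^{\kappa}(L+\ln(1/\delta))\rceil$ subsets of $[d]$ independently and uniformly.
>
> *Balanced version, for $d\ge8r^2$.* Draw $\lceil2^{\kappa+1}(L+\ln(1/\delta))\rceil$ subsets of cardinality $\lfloor d/2\rfloor$ independently and uniformly.
>
> Output the family $\mathsf F$ of the drawn sets.

### 3.2. The equivalence property

Two lemmas of a standard nature are needed first. The first is a two-sided form of the Wronskian criterion in [12, 4]. A proof is given because an arbitrary field is allowed.

**Lemma 3.1.** *Let $\operatorname{rank}(X_{[\mu]})>r$. Then there are sets $\mathsf A$ and $\mathsf B$ of $r+1$ monomials each, supported in $\mu$ and $\mu^C$ respectively and closed under division, such that*

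$$\det\big(\partial^{\alpha\beta}f\big)_{\alpha\in\mathsf A,\,\beta\in\mathsf B}\not\equiv0.$$

*Each of these monomials contains at most one variable, counted with multiplicity, from each mode.*

*Proof.* Let $K$ be the field of rational functions in all the variables. Let $v$ be a vector over $K$ and $S$ a set of modes, and order the monomials supported in $S$ by a graded lexicographic order. Call $\alpha$ a *pivot* if $\partial^\alpha v$ is not in the $K$-span of the $\partial^\gamma v$ with $\gamma<\alpha$. The vectors $\partial^\alpha v$ with $\alpha$ a pivot form a basis of the span of all these derivatives.

Suppose that $\partial^\alpha v=\sum_{\gamma<\alpha}c_\gamma\partial^\gamma v$, and let $x$ be a variable of a mode in $S$. Then

$$\partial^{x\alpha}v=\sum_{\gamma<\alpha}\big(c_\gamma\,\partial^{x\gamma}v+(\partial^xc_\gamma)\,\partial^\gamma v\big),$$

where both $x\gamma$ and $\gamma$ precede $x\alpha$. So multiples of nonpivots are nonpivots. It follows that every initial segment of the list of pivots is closed under division.

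First take $S=\mu$ and $v=(\partial^\beta f)_\beta$, with $\beta$ running over the monomials of degree at most $d$ supported in $\mu^C$. The matrix $(\partial^{\alpha\beta}f)$ contains $X_{[\mu]}$ as a submatrix, so there are at least $r+1$ pivots. Let $\mathsf A$ consist of the first $r+1$.

Next take $S=\mu^C$ and $v=(\partial^\alpha f)_{\alpha\in\mathsf A}$. Its derivatives are the columns of a matrix with $r+1$ independent rows. Hence there are exactly $r+1$ pivots, and they form $\mathsf B$.

The last assertion holds because two derivatives in the same mode annihilate $f$. ∎

The second lemma is the classical minimum distance bound for Reed–Muller codes.

**Lemma 3.2.** *A polynomial of degree at most $r$ that is nonzero at some point of $\{0,1\}^c$ is nonzero on at least a fraction $2^{-r}$ of $\{0,1\}^c$.*

*Proof.* Reduce modulo $s_i^2-s_i$ to obtain a nonzero multilinear polynomial, and choose a monomial $\prod_{i\in J}s_i$ of maximal degree in it. However the variables outside $J$ are fixed, this monomial keeps its coefficient. So one of the $2^{|J|}\le2^r$ completions gives a nonzero value. ∎

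Let $S_1,\dots,S_{2r}$ be nonempty mode sets whose union $T$ has at most $2r$ elements. Let $H$ be a symmetric $2r\times2r$ matrix over $\overline{\mathbb F}$. For $\nu\subseteq[d]$, write $I(\nu):=\{\ell\mid S_\ell\subseteq\nu\}$. The associated *test set* is

$$\mathsf G:=\big\{\nu\ \big|\ \nu\text{ splits no }S_\ell,\ \ |I(\nu)|=r,\ \ \det H[I(\nu),I(\nu)^C]\ne0\big\},\tag{3.1}$$

where $H[I,I^C]$ is the submatrix with rows in $I$ and columns in $[2r]\setminus I$. Since $H$ is symmetric, membership in $\mathsf G$ depends only on the unordered bipartition that $\nu$ induces on $T$.

**Proposition 3.3.** *Let $\operatorname{rank}(X_{[\mu]})>r$. Then there is a test set $\mathsf G$ containing $\mu$ such that*

1. *$\operatorname{rank}(X_{[\nu]})>r$ for all $\nu\in\mathsf G$;*
2. *every singleton of $T$ occurs among the $S_\ell$, and consequently $|T\cap\nu|\le r$ and $|T\setminus\nu|\le r$ for all $\nu\in\mathsf G$;*
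3. *$|\mathsf G|\ge2^{d-\kappa}$.*

*Proof.* Take $\mathsf A,\mathsf B$ from Lemma 3.1. Both contain the monomial $1$. Let $\gamma_1,\dots,\gamma_{2r}$ be their other members, and let $S_\ell$ be the support of $\gamma_\ell$. By closure under division, every mode of $T=\bigcup_\ell S_\ell$ is the support of some $\gamma_\ell$ of degree one. This gives $|T|\le2r$ and item 2.

Choose a point $\xi$ over $\overline{\mathbb F}$ at which both $f$ and the determinant of Lemma 3.1 are nonzero. Set

$$H_{\ell\ell'}:=\partial^{\gamma_\ell\gamma_{\ell'}}f(\xi)-\frac{\partial^{\gamma_\ell}f(\xi)\,\partial^{\gamma_{\ell'}}f(\xi)}{f(\xi)}.$$

For $|I|=r$, consider the matrix $(\partial^{\alpha\beta}f(\xi))$ with rows indexed by $1$ and the $\gamma_\ell$, $\ell\in I$, and columns indexed by $1$ and the $\gamma_\ell$, $\ell\notin I$. By the Schur complement formula, its determinant is $f(\xi)\det H[I,I^C]$. Thus $\mu\in\mathsf G$, and item 1 follows from (2.2).

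It remains to prove item 3. Form a graph on $T$ whose edges are the supports of those $\gamma_\ell$ that have degree two. Let $t=|T|$, let $c$ be the number of connected components, and put $k=t-c$. The graph has at least $k$ edges. So among the $2r$ monomials, at least $t$ have degree one and at least $k$ have degree two. Therefore

$$t+k\le2r.\tag{3.2}$$

By closure under division, each $S_\ell$ is a clique and hence lies in a single component. Moreover, $\mu$ splits no edge and hence no component. Let $\nu$ be a uniformly random subset of $[d]$. We estimate $\Pr(\nu\in\mathsf G)$ in two ways.

First, every $\nu$ that induces the same bipartition of $T$ as $\mu$ belongs to $\mathsf G$. By (3.2),

$$\Pr(\nu\in\mathsf G)\ge2^{1-t}\ge2^{-(2r-1-k)}.\tag{3.3}$$

Second, with probability $2^{c-t}=2^{-k}$, the set $\nu$ splits no component. Conditionally on this event, the vector $s\in\{0,1\}^c$ recording which components lie in $\nu$ is uniform. Let $\sigma_\ell$ be the coordinate of $s$ belonging to the component that contains $S_\ell$. The matrix with entries $(\sigma_\ell-\sigma_{\ell'})H_{\ell\ell'}$ is alternating of size $2r$, and its entries are linear in $s$. Its Pfaffian $P(s)$ is therefore a polynomial of degree at most $r$.

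At $s\in\{0,1\}^c$, with $I=I(\nu)$, a simultaneous permutation of rows and columns turns this matrix into

$$\begin{bmatrix}0&H[I,I^C]\\-H[I,I^C]^{\top}&0\end{bmatrix}.$$

It is nonsingular exactly when $|I|=r$ and $\det H[I,I^C]\ne0$. Thus $P(s)\ne0$ if and only if $\nu\in\mathsf G$. In particular, $P$ is nonzero at the point coming from $\mu$, and Lemma 3.2 gives

$$\Pr(\nu\in\mathsf G)\ge2^{-(r+k)}.\tag{3.4}$$

The integers $2r-1-k$ and $r+k$ add up to $3r-1$, so one of them is at most $\kappa$. Item 3 follows from (3.3) and (3.4). ∎

Items 1 and 3 give the first main result.

**Theorem 3.4** (the fraction of unfoldings of large rank). *If $\rho(\mathcal X)>r$, then $\operatorname{rank}(X_{[\nu]})>r$ for at least $2^{d-\kappa}$ of the sets $\nu\subseteq[d]$.*

To obtain a single family that works for all tensors, we count the test sets.

**Theorem 3.5** (the rank-$r$ equivalence property). *With probability greater than $1-\delta$, the output $\mathsf F$ of the general version of Algorithm 1 satisfies (2.1) for all formats simultaneously. The same holds for the balanced version when $d\ge8r^2$.*

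*In particular, an $r$-determining family with at most $\lceil2^\kappa L\rceil$ members always exists. If $d\ge8r^2$, there is one consisting of at most $\lceil2^{\kappa+1}L\rceil$ balanced unfoldings.*

*Proof.* We use the following bound of Heintz [5], later sharpened in [11]. Over any field, $M$ polynomials of degree at most $D$ in $n$ variables have at most $(1+MD)^n$ zero patterns. Here the zero pattern at a point records which of the polynomials vanish there.

There are at most $d^{2r}$ choices of $T$, and then at most $2^{4r^2}$ choices of $S_1,\dots,S_{2r}$. Given these, the test set (3.1) is determined by the zero pattern of the determinants $\det H[I,I^C]$ with $|I|=r$. These are at most $4^r$ polynomials of degree $r$ in the $r(2r-1)$ independent off-diagonal entries of $H$. They have at most

$$(1+r4^r)^{2r^2}\le(8^r)^{2r^2}=2^{6r^3}$$

zero patterns. So the number of test sets is at most $d^{2r}2^{10r^3}<e^{L}$, regardless of the format.

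Call a test set *relevant* if it satisfies items 2 and 3 of Proposition 3.3. By that proposition, a family that meets every relevant test set is $r$-determining for all formats. In the general version, $m$ draws all miss a given relevant test set with probability at most $\exp(-m2^{-\kappa})\le\delta e^{-L}$. The union bound proves the claim.

For the balanced version, let $h=\lfloor d/2\rfloor$, and fix a relevant test set. Consider the trace $\nu_0\cap T$ of one of its members $\nu_0$. By item 2, this trace places $a\le r$ modes of $T$ inside and $b\le r$ modes outside, where $a+b=t\le2r$. A uniform $h$-subset of $[d]$ has this trace with probability

$$\frac{\prod_{i<a}(h-i)\prod_{i<b}(d-h-i)}{\prod_{i<t}(d-i)}\ge\Big(\frac{h-r+1}{d}\Big)^t\ge2^{-t}\Big(1-\frac{2r}d\Big)^{2r}\ge2^{-t}\Big(1-\frac{4r^2}d\Big)\ge2^{-t-1},$$

where the products start at $i=0$. Summing over the traces shows that each draw lies in the test set with probability at least $2^{-\kappa-1}$. The union bound applies as before. Taking $\delta=1$ gives the existence statements. ∎

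The same family also handles all smaller ranks.

**Corollary 3.6.** *Let $\mathsf F$ be $r$-determining for all formats. If $\rho(\mathcal X)\le r+1$, then $\rho(\mathcal X)=\max_{\mu\in\mathsf F}\operatorname{rank}(X_{[\mu]})$.*

*Proof.* We may assume $\mathcal X\ne0$. Form the direct sum of $\mathcal X$ and the diagonal tensor $\sum_{i=1}^{q}e_i\circ\cdots\circ e_i$, where $q=r+1-\rho(\mathcal X)$. This increases the rank of every nontrivial unfolding by $q$, so the largest rank becomes $r+1$. Some $\mu\in\mathsf F$ attains this rank, and it is nontrivial because $r+1\ge2$. Then $\operatorname{rank}(X_{[\mu]})=\rho(\mathcal X)$. ∎

*Remark* 3.1. For $r=1$, the test set of Proposition 3.3 consists of all $\nu$ that split one pair of modes. Hence any family that splits every pair is 1-determining. Labeling the modes by binary words gives such a family with $\lceil\log_2d\rceil$ members, the number found in [13].

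*Remark* 3.2. For fixed $r$, a family can be found deterministically in time polynomial in $d$, if balance is not required. List all collections of subsets of $[d]$ that have density at least $2^{-\kappa}$ and whose membership depends on at most $2r$ modes. There are at most $d^{2r}2^{4^r}$ of them. The method of conditional expectations produces a set lying in at least a fraction $2^{-\kappa}$ of the collections not yet met. Repeating this gives an $r$-determining family with at most $\lceil2^\kappa(2r\ln d+4^r)\rceil$ members.

### 3.3. The exponent $\lfloor(3r-1)/2\rfloor$ is optimal

**Theorem 3.7** (optimality). *Let $d\ge2r$ and $N_i\ge2$ for $1\le i\le d$.*

1. *There is a tensor for which exactly $2^{d-\kappa}$ sets $\nu$ satisfy $\operatorname{rank}(X_{[\nu]})>r$.*
2. *Every $r$-determining family $\mathsf F$ for this format, balanced or not, satisfies*

$$|\mathsf F|\ge\max\{1,2^{\kappa-5}\}\,\big\lceil\log_2(d-2r+2)\big\rceil.$$

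The examples have entries 0 and 1. For $\tau\subseteq[d]$, let $\mathcal E^\tau$ be the outer product with factor $e_2$ in the modes of $\tau$ and factor $e_1$ elsewhere. For a family $\mathsf T$ of distinct mode sets, put $\mathcal X^{\mathsf T}:=\sum_{\tau\in\mathsf T}\mathcal E^\tau$.

Say that $\mu$ *resolves* $\mathsf T$ if both maps $\tau\mapsto\tau\cap\mu$ and $\tau\mapsto\tau\setminus\mu$ are injective on $\mathsf T$. Equivalently, $\mu$ splits the symmetric difference of any two distinct members. In that case the $|\mathsf T|$ nonzero entries of $X^{\mathsf T}_{[\mu]}$ lie in different rows and different columns. Otherwise they occupy fewer than $|\mathsf T|$ rows or fewer than $|\mathsf T|$ columns. Hence

$$\operatorname{rank}(X^{\mathsf T}_{[\mu]})\le|\mathsf T|,\quad\text{with equality if and only if }\mu\text{ resolves }\mathsf T.\tag{3.5}$$

If $\emptyset\in\mathsf T$ and the distinct modes $i,j$ occur in no member of $\mathsf T$, then

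$$\mu\text{ resolves }\mathsf T\cup\{\{i,j\}\}\iff\mu\text{ resolves }\mathsf T\text{ and splits }\{i,j\}.\tag{3.6}$$

Indeed, every new symmetric difference contains $\{i,j\}$, and one of them equals it.

Finally, a family of subsets of $A\cup B$ *forces* $A|B$ if the sets resolving it are exactly those that induce $A|B$.

**Lemma 3.8.** *Let $A$ and $B$ be disjoint mode sets.*

1. *If $|A|=2p-1$ and $|B|=p$ with $p\ge1$, then $A|B$ is forced by a family of $2p$ sets that includes $\emptyset$.*
2. *If $|A|+|B|=3k$ and $|A|,|B|>k$ with $k\ge2$, then $A|B$ is forced by a family of $2k+1$ sets that includes $\emptyset$.*

*Proof.* 1. Write $A=\{u_1,\dots,u_p,w_1,\dots,w_{p-1}\}$ and $B=\{v_1,\dots,v_p\}$. Let $\mathsf C_p$ consist of

$$\emptyset,\qquad\{u_i,v_i\}\quad(1\le i\le p),\qquad\{w_i,v_i,v_{i+1}\}\quad(1\le i<p).$$

These sets have distinct traces on $A$ and distinct traces on $B$. So every $\mu$ inducing $A|B$ resolves $\mathsf C_p$.

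Conversely, let $\mu$ resolve $\mathsf C_p$. Then it splits every nonempty member of $\mathsf C_p$. Suppose that it splits some $\{v_i,v_{i+1}\}$. After complementing $\mu$ if necessary, $v_i\in\mu$ and $v_{i+1}\notin\mu$. It follows that $u_i\notin\mu$ and $u_{i+1}\in\mu$. The sets

$$\{u_i,w_i,v_{i+1}\}\quad\text{and}\quad\{u_{i+1},w_i,v_i\}$$

are both symmetric differences of members of $\mathsf C_p$. Splitting the first requires $w_i\in\mu$, while splitting the second requires $w_i\notin\mu$. This contradiction shows that all $v_i$ lie on one side. Since the nonempty members are split, all $u_i$ and $w_i$ lie on the other side.

2. Put $p=|A|-k+1$ and $q=k+1-p$. Then $p\ge2$ and $q\ge1$. Take $\mathsf C_p$ on modes $u_i,v_i,w_i$ and a copy $\mathsf C_q'$ of $\mathsf C_q$ on modes $u_i',v_i',w_i'$. Identify $v_1'$ with $u_1$, and keep all other modes distinct. The modes $u_i,w_i,v_i'$ number $2p+q-2=|A|$, and the modes $v_i,u_i',w_i'$ number $p+2q-1=|B|$. We may therefore take these two sets to be $A$ and $B$. Define

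$$\mathsf T:=\mathsf C_p\cup\big\{\{u_2,v_2\}\cup\tau'\ \big|\ \tau'\in\mathsf C_q'\big\}.$$

The two parts share only the member $\{u_2,v_2\}$, so $|\mathsf T|=2p+2q-1=2k+1$.

The second part has the same symmetric differences as $\mathsf C_q'$. Hence a set resolving $\mathsf T$ resolves both $\mathsf C_p$ and $\mathsf C_q'$. By item 1 and the identification $v_1'=u_1$, it induces $A|B$.

Conversely, within each part, the traces on $A$ are distinct, and so are the traces on $B$. A member of the second part with $\tau'\ne\emptyset$ has at least two modes in $A$, and it contains some $u_i'$ or $w_i'$. A member of $\mathsf C_p$ has at most one mode in $A$, and it contains no $u_i'$ or $w_i'$. Thus all traces on $A$ are distinct, and so are all traces on $B$. ∎

*Proof of Theorem 3.7.* 1. If $r=2p-1$, take $\mathsf T=\mathsf C_p$. It has $r+1$ members and uses $3p-1\le2r$ modes. The fraction of sets resolving it is $2^{1-(3p-1)}=2^{-\kappa}$.

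If $r=2p$, add a pair of new modes to $\mathsf C_p$. The resulting family has $r+1$ members and uses $3p+1\le2r$ modes. By (3.6) the fraction is halved, to $2^{-(3p-1)}=2^{-\kappa}$. In both cases the assertion follows from (3.5).

2. As in the usual lower bound for independent families [8], we divide $\mathsf F$ into classes and show that each class must separate many modes.

For $r\ge5$, let $k=\lfloor(r-1)/2\rfloor\ge2$. Fix a set $T_0$ of $3k$ modes, and call a bipartition of $T_0$ *admissible* if both sides have more than $k$ elements. At least a quarter of the subsets $A\subseteq T_0$ satisfy $k<|A|<2k$. For $k=2$ and $k=3$, the proportions are $20/64$ and $252/512$. For $k\ge4$, Chebyshev's inequality gives a proportion of at least $1-3/k$. Since $\kappa\le3k+2$, there are at least $2^{3k-3}\ge2^{\kappa-5}$ admissible unordered bipartitions.

For $r\le4$, we have $\kappa\le5$. In this case let $k=0$ and $T_0=\emptyset$, and call $\emptyset|\emptyset$ admissible. It is forced by $\{\emptyset\}$.

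Fix an admissible $A|B$, and a family of $2k+1$ sets, including $\emptyset$, that forces it. Add $r-2k-1$ disjoint pairs of new modes. The resulting family has $r$ members and uses $2r-2-k$ modes. So the set $U$ of unused modes has at least $d-2r+2$ elements.

For distinct $i,j\in U$, add the pair $\{i,j\}$ as well, and call the family $\mathsf T$. By (3.5) and (3.6), $\rho(\mathcal X^{\mathsf T})=r+1$. Hence some $\mu\in\mathsf F$ resolves $\mathsf T$. This $\mu$ induces $A|B$ and splits $\{i,j\}$.

The members of $\mathsf F$ that induce $A|B$ therefore assign distinct binary membership words to the modes of $U$. There must be at least $\lceil\log_2|U|\rceil$ such members. Different bipartitions of $T_0$ are induced by different members, and the bound follows. ∎

*Remark* 3.3. Some lower bound on $d$ is necessary in the balanced part of Theorem 3.5. Let $r=2p-1$, $d=2r$, and $N_i\ge2$. The side $A$ in Lemma 3.8(1) then has exactly $d/2$ modes, so $A$ and $A^C$ are the only balanced sets that resolve $\mathsf C_p$. An $r$-determining balanced family must therefore contain all $\frac12\binom{2r}{r}$ balanced unfoldings, up to transposition. For large $r$, this exceeds the bound $\lceil2^\kappa L\rceil$ for unrestricted families.

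## 4. Applications to low rank tensor approximation problems

For $r=2$, the determining families have an exact combinatorial description.

**Theorem 4.1.** *Let $d\ge3$ and $N_i\ge2$ for all $i$. A family $\mathsf F$ is 2-determining for this format if and only if the following condition holds: whenever two distinct pairs of modes are disjoint, or share a mode $i$ with $N_i\ge3$, some member of $\mathsf F$ splits both pairs.*

*Proof.* We first prove necessity. For disjoint pairs, apply (3.5) and (3.6) to the family consisting of $\emptyset$ and the two pairs. For pairs $\{i,j\}$ and $\{i,l\}$ with $N_i\ge3$, place

$$e_1\circ e_1\circ e_1+e_2\circ e_2\circ e_1+e_3\circ e_1\circ e_2$$

in the modes $i,j,l$, with factor $e_1$ in every other mode. An unfolding of this tensor has rank three exactly when it separates $i$ from both $j$ and $l$.

For sufficiency, let $\operatorname{rank}(X_{[\mu]})>2$, and take $\mathsf G$ and $T$ from Proposition 3.3. It is enough to show that $\mathsf F$ meets $\mathsf G$.

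Suppose $|T|\le3$. Both $T\cap\mu$ and $T\setminus\mu$ are nonempty, so one of them is a singleton $\{i\}$. Then $\{i\}\in\mathsf G$, which implies $N_i\ge\operatorname{rank}(X_{[\{i\}]})\ge3$. Choose distinct $j,l\ne i$ with $T\subseteq\{i,j,l\}$. Any set that splits both $\{i,j\}$ and $\{i,l\}$ lies in $\mathsf G$.

Suppose $|T|=4$. By item 2 of Proposition 3.3, we may relabel so that $S_\ell=\{\ell\}$ for $1\le\ell\le4$. Up to sign, the determinants belonging to $12|34$, $13|24$, and $14|23$ are the three pairwise differences of

$$H_{12}H_{34},\qquad H_{13}H_{24},\qquad H_{14}H_{23}.$$

One of these differences is nonzero, and hence at least two are. After relabeling again, every set that induces $13|24$ or $14|23$ lies in $\mathsf G$. These are precisely the sets that split both $\{1,2\}$ and $\{3,4\}$. ∎

Recall that a complex tensor has border rank at most two if it is a limit of tensors of CP-rank at most two. By [9, Theorem 5.1], this holds if and only if $\rho(\mathcal X)\le2$.

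**Corollary 4.2.** *Let $d\ge3$ and $n=\lceil\log_2d\rceil$. There is a family $\mathsf F$ of at most $\lceil4.82\,n\rceil$ mode sets with the following property: a complex $d$th order tensor of any format has border rank at most two if and only if $\operatorname{rank}(X_{[\mu]})\le2$ for all $\mu\in\mathsf F$. If $d=2^n$, these unfoldings can be taken balanced.*

*Proof.* We use the standard existence argument for intersecting codes; see [2]. Label the modes by distinct vectors of $\mathbb F_2^n$. For $w\in\mathbb F_2^n$, let $\mu_w$ be the set of modes whose label is orthogonal to $w$. This set splits the pair with labels $a,b$ exactly when $\langle w,a+b\rangle=1$.

For nonzero $y,y'\in\mathbb F_2^n$, a uniform $w$ satisfies $\langle w,y\rangle=\langle w,y'\rangle=1$ with probability at least $1/4$. There are fewer than $4^n$ choices of $(y,y')$, and $4^n(3/4)^m\le1$ for $m\ge4.82\,n$. Hence some $\lceil4.82\,n\rceil$ vectors $w$ give a family in which any two pairs are split by a common member.

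This family is 2-determining by Theorem 4.1. Modes of dimension one cause no difficulty, since padding with zeros changes no rank. The vector $w=0$ can be discarded, and every other $\mu_w$ is balanced when $d=2^n$. ∎

For $\mathcal A\in\mathbb C^{N_1\times\cdots\times N_d}$ and $\mathsf F$ as in Corollary 4.2, it follows that

$$\inf_{\operatorname{rank}_{\rm CP}(\mathcal X)\le2}\|\mathcal A-\mathcal X\|_F=\min\big\{\|\mathcal A-\mathcal X\|_F\ \big|\ \operatorname{rank}(X_{[\mu]})\le2\ \text{ for all }\mu\in\mathsf F\big\}.$$

Thus complex rank-2 approximation has an exact reformulation with $O(\log d)$ matrix rank constraints, parallel to the rank-1 reformulation [13, (4.4)]. For general $r$, Theorem 3.5 shows that the constraints indexed by $\mathsf F$ give the same relaxation of $\operatorname{rank}_{\rm CP}(\mathcal X)\le r$ as the constraints on all unfoldings together.

## 5. Conclusions and remarks

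The rank-1 equivalence property and its optimality have been extended to every matrix rank $r$. When $d\ge2r$ and all dimensions are at least two, the least possible nonzero fraction of unfoldings of rank greater than $r$ is exactly $2^{-\lfloor(3r-1)/2\rfloor}$. When moreover $d\ge8r^2$, the least size of an $r$-determining family, balanced or not, is $8^{r/2}\log d$ up to a factor polynomial in $r$.

That factor is not determined here. For $d\ge8r^2$, the bounds of Theorems 3.5 and 3.7 differ by a factor $O(r+r^3/\log d)$. A factor of order $r$ also separates the classical bounds for $r$-independent families [8].

The results concern the ranks of unfoldings. These characterize CP-rank at most $r$ for $r=1$ and complex border rank at most $r$ for $r=2$, whereas for larger $r$ they give only a necessary condition. All the equivalences are exact and set-theoretic, and a version for approximately low rank unfoldings is left open.
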